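# Exact Minimax Risk for Nonparametric Regression and Prediction with Non-invertible Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random-design regression when the errors are stationary Gaussian, independent of the design, and have a known spectral density with zeros of order $2b>1$. The function class is uniformly bounded, with $L_2$ and $L_4$ metric entropies of order $\epsilon^{-p}$. Suppose also that it is convex and satisfies a condition on the complexity of its narrow peaks. Then the minimax risk for estimating the regression function up to a constant is of order $n^{-2b/(1+bp)}$, and we determine it up to a factor $1+o(1)$. The answer is a variational formula involving only the white noise model, $b$, and one spectral constant. The peak condition holds for Hölder balls for every $b$. For monotone functions it holds when $b<1$, and the conclusion is false when $b>1$. Without convexity or the peak condition, the same variational problem gives the exact asymptotic cumulative Kullback–Leibler risk of prediction. Compared with independent errors, estimation becomes polynomially easier and prediction polynomially harder.

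**Key words and phrases.** Metric entropy, minimax risk, non-invertible errors, prediction, replica formula.

## 1 Introduction

### 1.1 Problem of interest

The data $Z^n=(X_i,Y_i)_{i\le n}$ follow the model
$$Y_i=u(X_i)+\xi_i ,$$
where $u$ belongs to a class $\mathcal U$. The $X_i$ are i.i.d. with a known law $h$. The errors are Gaussian and independent of the $X_i$, with mean zero and known covariance matrix $\Omega_n$.

Yang [26] asked how the size of an arbitrary class and the dependence of the errors together determine the minimax risk. For bounded variances and $\mathrm{Tr}\,\Omega_n^{-1}\asymp n$, he found that the two separate. Metric entropy gives the rate for $u$ up to a constant, and dependence affects only the mean of $u$. He also showed that dependence does not slow prediction if the errors contain a white noise component.

Both conditions fail for $\xi_i=z_i-z_{i-1}$ with i.i.d. $z_i$, and more generally for over-differenced series. Such errors leave some linear combinations of the responses almost free of noise. We determine the risk for general classes in this regime, where the class and the dependence no longer separate.

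### 1.2 Some background

Rates under long memory and a regular fixed design were found by Hall and Hart [10], Wang [24], and Johnstone and Silverman [11]. Antipersistent errors with such designs are treated in [3, 21]. For random designs, see Efromovich [6] and Kulik and Raimondo [15], and for prewhitening of invertible errors see [25]. Pathak, Wainwright and Xiao [19] allow a general error covariance and characterize the risk up to constants for elliptical constraints. DeVore et al. [5] connect the noisy and noiseless rates for Besov balls with independent errors. These works do not give the risk of a general class under non-invertible errors.

Our formula is of the replica type predicted by Tanaka [23] for linear models with random matrices. For Gaussian matrices and product priors it was proved by Reeves and Pfister [20] and Barbier et al. [2]. We use the one-measurement increments of [20], the adaptive interpolation of Barbier and Macris [1], and Lindeberg's replacement method as in [13, 14]. The selection step uses medians of means, as in [17].

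A minimax problem requires priors with no structure at all. We handle them by minimizing the replica potential separately at each value of the parameter.

### 1.3 A summary of our findings

Let the spectral density have zeros of order $2b>1$. Let the class be uniformly bounded, with $L_2$ and $L_4$ entropies of order $\epsilon^{-p}$.

1. For every finitely supported prior, the information in the data is given by a variational formula, with an error negligible on the scale of the minimax problem.
2. For convex classes satisfying a peak condition, the location of the minimum in this formula gives the exact asymptotic minimax risk for $u$ up to a constant.
3. The value of the minimum gives the exact asymptotic minimax risk of prediction under Kullback–Leibler loss. This risk is polynomially larger than under independent errors.

We evaluate the estimation formula in closed form only for Sobolev ellipsoids. We do not treat an unknown covariance, and our estimators are not meant for computation.

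Section 2 defines the risks and Section 3 states the results. Section 4 derives the key proposition. Section 5 contains the remaining proofs.

## 2 Risks of interest and the white noise model

### 2.1 Estimation and prediction

Write $\|\cdot\|$ for the norm of $L_2(h)$. Put $u_0=u-\int u\,dh$ and $\mathcal U_0=\{u_0:u\in\mathcal U\}$. The risk for estimation up to a constant is
$$R_0(n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u_0\|^2 .$$
If $r_n$ is the minimax risk for the mean of $u$, the risk for $u$ itself lies between $\max(R_0(n),r_n)$ and $R_0(n)+r_n$.

Let $p_{i,u}$ be the conditional density of $Y_i$ given $(Z^{i-1},X_i)$, and let $\hat p_i$ be a density computed from the same variables. With $D$ denoting Kullback–Leibler divergence, the cumulative prediction risk is
$$P(n)=\inf_{\hat p}\sup_{u\in\mathcal U}\sum_{i=1}^nE\,D(p_{i,u}\,\|\,\hat p_i).$$

### 2.2 The white noise model

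Let $W_N=Nu_0+B_N$, where $B$ is an independent cylindrical Brownian motion in $L_2(h)$. Let $R_W(N)$ be the minimax risk for $u_0$ based on $W_N$.

A *prior* is a finitely supported probability $\pi$ on $\mathcal U$. Let $D_\pi(u,N)$ be the divergence between the law of $W_N$ under $u$ and the $\pi$-mixture of these laws. It is nondecreasing in $N$. For $u$ in the support of $\pi$, it extends continuously to $N=\infty$.

We use three standard identities [7, 9]. Suppose that other data, independent of $B$, are also observed. Let $m_N$ and $C_N$ be the posterior mean and covariance of $u_0$, and put $v(N)=E\|u_0-m_N\|^2$. Let $F_N$ be the log-likelihood ratio of the true $u$ against the mixture, so that $EF_N$ is the mutual information. Then
$$dF_N=\langle u_0-m_N,dB_N\rangle+\tfrac12\|u_0-m_N\|^2dN,\qquad (EF_N)'=\tfrac12v(N),\qquad v'(N)=-E\,\mathrm{Tr}\,C_N^2 .\tag{1}$$

## 3 Main results

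### 3.1 Regression estimation

**Assumption A1.** The errors are stationary, with covariances $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$ and bounded $f$. For some $b>1/2$ and a nonempty finite set of points $\omega_j$ on the circle,
$$f(\omega)\sim c_j|\omega-\omega_j|^{2b}\quad\text{as }\omega\to\omega_j,\qquad c_j>0 .$$
Outside each neighborhood of this set, $f$ is bounded away from zero.

**Assumption A2.** All $u\in\mathcal U$ satisfy $|u|\le L$. For some $p>0$, the metric entropies of $\mathcal U_0$ in $L_2(h)$ and $L_4(h)$ are both of order $\epsilon^{-p}$.

**Assumption A3.** The class $\mathcal U$ is convex.

Let $\chi_t(y)=\mathrm{sign}(y)\min\{(|y|-t)_+,t\}$ be the layer of $y$ between heights $t$ and $2t$.

**Assumption A4.** There are $\gamma,C>0$ such that, for all small $r$ and all $t\ge r$, the family
$$\{\chi_t\circ w:\ w\in\mathcal U_0-\mathcal U_0,\ \|w\|\le r\}$$
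is covered by at most $\exp(r^{\gamma-p-1/b}\,r^2/t^2)$ balls of radius $Cr^{1+\gamma}$ in $L_2(h)$.

Accuracy $r$ will correspond to sample size $r^{-p-1/b}$. A peak of height $t$ and norm $r$ contains a fraction $r^2/t^2$ of the design points. Thus A4 says that the entropy of the peaks is less than the number of points that hit them.

Define
$$\alpha=\frac1{2b},\qquad \kappa=\frac{\alpha}{\sin\pi\alpha}\sum_jc_j^{-\alpha},\qquad \epsilon_n=n^{-b/(1+bp)},\qquad M_n=\epsilon_n^{-p}=n\epsilon_n^{2\alpha}.$$
For $x\ge0$, put $N(x)=\kappa nx^{\alpha-1}$ and $\Psi(x)=(b-\frac12)\kappa nx^\alpha$. The central object is the potential
$$V_{\pi,u}(x)=D_\pi\big(u,N(x)\big)+\Psi(x).$$
Let $x_\pi(u)$ be its largest minimizer on $[0,\infty)$, and put
$$S_n=\sup_\pi\sum_u\pi(u)\,x_\pi(u).$$

**Theorem 1.** *Under Assumptions A1–A4,*
$$R_0(n)=(1+o(1))\,S_n\asymp n^{-2b/(1+bp)} .$$

**Remarks.**

1. The rate is faster than the rate $n^{-2/(2+p)}$ for independent errors. The exact asymptotic risk depends on the errors only through $b$ and $\kappa$. It depends on the class and the design only through the Hilbert space geometry of $\mathcal U_0$.
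2. By (1), an interior minimizer satisfies $x=E_u\|u_0-m_{N(x)}\|^2$. Lemma 2 shows that $N(x)\sim\mathrm{Tr}(\Omega_n+xI)^{-1}$ for $x\asymp\epsilon_n^2$. So Yang's trace is replaced by one in which the estimation error is added to the noise. If this equation has several solutions, the global minimum of the potential chooses among them.

**Corollary 1.** *Under A1–A4, the equation $x=R_W(N(x))$ has a unique positive solution $x_n^*$, and $R_0(n)\le(1+o(1))x_n^*$.*

*Equality holds asymptotically for a periodic Sobolev ellipsoid of order $\beta>1/2$ on $[0,1]$ with uniform design. If $\nu=2\beta/(2\beta+1)$ and $P_*$ is Pinsker's constant, so that $R_W(N)\sim P_*N^{-\nu}$, then*
$$R_0(n)\sim\{P_*(\kappa n)^{-\nu}\}^{1/(1-\nu+\nu\alpha)} .$$

For $\xi_i=z_i-z_{i-1}$ with standard normal $z_i$, we have $b=1$ and $\kappa=1/2$.

### 3.2 Examples of function classes

**Lemma 1.** *Under A2, either of the following implies A4.*

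(i) *For some finite $q\ge4$, the $L_q(h)$ entropy of $\mathcal U_0$ is $O(\epsilon^{-p})$ and $2-p+2p/q<1/b$.*

(ii) *The design has a density on $[0,1]^d$ bounded above and away from zero. On each regular grid of $k$ cubes, every member of $\mathcal U_0$ is within $Ck^{-\sigma}$ in $L_2$ of a piecewise polynomial of fixed degree, and $1/\sigma<p+1/b$.*

The entropy and approximation bounds in the following examples can be found in [4, 5, 8]. We take the design to be uniform.

1. *Hölder balls of order $s>0$ and Sobolev balls of order $s>d/2$.* Here $p=1/\sigma=d/s$. Theorem 1 holds for every $b>1/2$.
2. *Besov balls $B^s_{\tau,\infty}$ with $1\le\tau<2$ and $s>d/\tau$.* Here $p=d/s$ and $\sigma=s/d-1/\tau+1/2$. Condition (ii) says that $\epsilon_n$ is polynomially larger than the noiseless recovery rate $n^{-\sigma}$.
3. *Uniformly bounded convex functions on $[0,1]^d$.* Here $p=d/2$ in every $L_q$ with $q<\infty$. Theorem 1 holds when $b(2-d/2)<1$.
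4. *Nondecreasing functions from $[0,1]$ to $[0,1]$.* Here $p=1$ and $\sigma=1/2$. Theorem 1 holds for $b<1$, with rate $n^{-2b/(1+b)}$.

The last example shows that A4 cannot be omitted. Step functions with jumps at $1/2$ and $1/2+1/n$ agree at all design points with probability at least $1/4$. Hence $R_0(n)\ge c/n$. For $b>1$ this is of larger order than $S_n$, which is $O(\epsilon_n^2)$ by (9) below.

### 3.3 Minimax risk for prediction

**Theorem 2.** *Under Assumptions A1 and A2,*
$$P(n)=(1+o(1))\sup_\pi\sum_u\pi(u)\min_{x\ge0}V_{\pi,u}(x)\asymp n^{bp/(1+bp)} .$$
*The minimax squared error for predicting $E_u(Y_i\mid Z^{i-1},X_i)$, averaged over $i\le n$, is at least $cn^{-1/(1+bp)}$. If the squared error is clipped at a fixed level, it is at least $cn^{-1/(1+bp)}/\log n$.*

Since $b>1/2$, the last two bounds are polynomially larger than $n^{-2/(2+p)}$. The white noise component in Yang's prediction theorem therefore cannot be dropped.

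## 4 A key proposition and its derivation

### 4.1 The information in the data

Define
$$\Phi_\pi(t)=\sum_u\pi(u)\min_{x\ge0}\{D_\pi(u,t+N(x))+\Psi(x)\}.$$

**Proposition 1.** *Under A1 and A2, uniformly over all priors and all $0\le t\le M_n/\epsilon_n^2$,*
$$I(u;Z^n,W_t)=\Phi_\pi(t)+o(M_n).$$

The following facts about the errors are proved in Section 5.1.

**Lemma 2.** *Assume A1.*

(a) *For $x>0$, each diagonal entry of $(\Omega_n+xI)^{-1}$ is at most $Cx^{\alpha-1}$.*

(b) *$\mathrm{Tr}(\Omega_n+xI)^{-1}\sim N(x)$, uniformly for $x/\epsilon_n^2$ in compact subsets of $(0,\infty)$.*

(c) *For each large even $\ell$ there is a unit vector $a\in\mathbb R^\ell$ with $\sum_i a_i=0$ and $\max_i|a_i|\le C/\sqrt\ell$ such that the covariance matrix of the sums $e_j=\sum_ia_i\xi_{j\ell+i}$ has operator norm at most $C\ell^{-2b}$.*

### 4.2 Proof of Proposition 1

Write $\epsilon=\epsilon_n$ and $M=M_n$, and fix $0<\delta<1<\rho$. Step 1 localizes the prior. Step 2 replaces the design by a Gaussian one. Step 3 splits the prior into parts on which the squared error concentrates. Step 4 computes the information in one measurement, and Step 5 adds up these increments.

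**Step 1.** Label $u$ by a nearest point of a $\rho\epsilon$-net of $\mathcal U_0$ in $L_4(h)$, and by its mean rounded to a multiple of $\epsilon/n$. The label $c$ has entropy
$$H(c)\le C\rho^{-p}M+O(\log n).$$
Conditioning on $c$ changes the information by at most $H(c)$.

It changes $\Phi_\pi(t)$ by at most $H(c)+1$ on average. To see this, let $\bar p$ and $\bar p_c$ be the mixture densities of $W_N$ before and after conditioning. Then
$$D_\pi(u,N)-D_{\pi_c}(u,N)=E_u\log(\bar p_c/\bar p)\le\log(1/\pi(c)).$$
Under the conditional mixture, $\bar p/\bar p_c$ is a positive martingale in $N$ starting at one. The maximal inequality gives $E\sup_N\log(\bar p/\bar p_c)\le1$, which bounds the change in the other direction.

We may therefore fix the label and subtract it from the data. What remains of $u$ is a centered function $\theta$ with $\|\theta\|_{L_4(h)}\le\rho\epsilon$, plus a constant of size at most $\epsilon/n$.

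Next add independent noise to the responses, so that the error covariance becomes $\Gamma=\Omega_n+\delta^2\epsilon^2I$. Adding noise increases differential entropy. The information therefore decreases by at most
$$\tfrac12\log\det(\Gamma\Omega_n^{-1})=\tfrac12\int_0^{\delta^2\epsilon^2}\mathrm{Tr}(\Omega_n+xI)^{-1}dx\le C\delta^{2\alpha}M .$$

Finally remove the remaining constant along a linear path. The derivative of the conditional entropy of the response vector is an expected inner product of the shift with its score. The score has mean squared norm at most $\mathrm{Tr}\,\Gamma^{-1}\le n/(\delta\epsilon)^2$. Thus the information changes by at most $1/\delta$.

Until the end of Step 5, constants $C$ may depend on $\rho$ and $\delta$.

**Step 2.** Replace $\theta(X_i)$, one index at a time, by $\langle G_i,\theta\rangle$. Here the $G_i$ are observed independent standard Gaussian vectors in the span of the support of the prior.

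Condition on $W_t$ and on all observations other than the $i$th. Put $\tau_i^2=1/(\Gamma^{-1})_{ii}$. Then
$$Y_i/\tau_i=a_\theta+\Delta_\theta+Z,$$
where $Z$ is an independent standard normal variable. The term $\Delta_\theta$ is either $\theta(X_i)/\tau_i$ or $\langle G_i,\theta\rangle/\tau_i$. Neither $a_\theta$ nor the conditional law of $\theta$ depends on the $i$th design variable. So the replacement affects the information only through the conditional entropy of $Y_i$.

For fixed $(\Delta_\theta)_\theta$, let $p_s$ and $H(s)$ be the density and entropy of $T_s=a_\theta+s\Delta_\theta+Z$. With primes denoting derivatives in $s$,
$$H'''=-\int p_s'''\log p_s-3\int\frac{p_s'p_s''}{p_s}+\int\frac{(p_s')^3}{p_s^2}.$$
We have $(p_s^{(j)}/p_s)(T_s)=E[\Delta_\theta^j\mathrm{He}_j(Z)\mid T_s]$, where $\mathrm{He}_j$ is the Hermite polynomial. Gaussian integration by parts turns the first term into
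$$E\big[\Delta_\theta^3\,\mathrm{He}_2(Z)\,E(Z\mid T_s)\big].$$
Hölder's inequality now gives $|H'''|\le C(E\Delta_\theta^4)^{3/4}$, whatever the values $a_\theta$ may be.

The derivative $H'(0)$ is linear in $(\Delta_\theta)_\theta$, and $H''(0)$ is quadratic. Both versions of this vector have mean zero and the same covariance. By Taylor's formula and Lemma 2(a), all replacements together cost at most
$$C\sum_i(\epsilon/\tau_i)^3\le Cn\epsilon^{3\alpha}=o(M).$$

Rotate by the eigenvectors of $\Gamma$, and rescale so that $\epsilon=1$. The observations become
$$Y_k=\langle G_k,\theta\rangle+\sqrt{\lambda_k}\,Z_k,\qquad \|\theta\|\le\rho,\quad\lambda_k\ge\delta^2,\quad\sum_k\lambda_k^{-1}\le CM,$$
with independent standard Gaussian $G_k$ and $Z_k$. In these units $t\le M$, and $M$ replaces $n$ in the definitions of $N(x)$ and $\Psi(x)$. Put
$$T=3M+\sum_k\lambda_k^{-1}+N(\delta^2)=O(M).$$

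**Step 3.** Let $\pi$ now denote the localized prior. Let $F(k,t)$ be the log-likelihood ratio of $\theta$ against the mixture, based on $k$ measurements and $W_t$. Put $\bar F_\theta(k,t)=E[F(k,t)\mid\theta]$, so that $\bar F_\theta(0,t)=D_\pi(\theta,t)$.

By the chain rule and convexity of divergence, $\bar F_\theta$ increases by an amount between $0$ and $2\rho^2/\lambda_k$ at step $k$. Its derivative in $t$ lies between $0$ and $2\rho^2$.

Fix a small $\zeta>0$. Take a grid of mesh at most $\zeta M$ in the two variables $\sum_{l\le k}\lambda_l^{-1}$ and $t\in[0,T]$. Classify $\theta$ by the values of $\bar F_\theta$ on this grid, rounded to multiples of $\zeta M$. The number of classes is bounded in $n$, so conditioning on the class costs $O(1)$ in information. Classes of mass less than $e^{-\sqrt M}$ can be ignored, since all quantities concerned are $O(M)$.

Fix any other class $A$, and use the conditional prior $\pi_A$ from now on. This lowers $\bar F_\theta$ by an amount that is at most $\sqrt M$ and has nonnegative average over $A$. Write $I(k,t)$ for the mutual information under $\pi_A$. For large $n$,
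$$|I(0,t)-D_\pi(\theta,t)|\le C\zeta M\quad(\theta\in A),\qquad E|\bar F_\theta(k,t)-I(k,t)|\le C\zeta M .\tag{2}$$

Given $\theta$, the variable $F(k,t)$ is a function of standard Gaussian variables. Let $\theta'$ be a draw from the posterior. The gradients in $Z_l$, $G_l$ and $B_t/\sqrt t$ are the posterior averages of
$$\frac{\langle G_l,\theta-\theta'\rangle}{\sqrt{\lambda_l}},\qquad\frac{(\theta-\theta')(Y_l-\langle G_l,\theta'\rangle)}{\lambda_l},\qquad\sqrt t\,(\theta-\theta').$$
Jointly with the data, $\theta'$ has the same law as $\theta$. Their mean squares are therefore at most $4\rho^2/\lambda_l$, $4\rho^2/\lambda_l$ and $4\rho^2t$. The Gaussian Poincaré inequality gives $E\,\mathrm{Var}(F\mid\theta)\le CM$. Together with (2), this yields
$$E|F(k,t)-I(k,t)|\le C\zeta M .\tag{3}$$

For fixed $k$, let $m_t$ and $C_t$ be the posterior mean and covariance. Put
$$Q_t=\|\theta-m_t\|^2,\qquad v(k,t)=EQ_t,\qquad e(k,t)=E|Q_t-v(k,t)|+E\,\mathrm{Tr}\,C_t^2 .$$
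Let $s_0=\sqrt\zeta M$. By (1) and (3), the average of $Q$ over $[t,t+s_0]$ is within $C\sqrt\zeta$ of its mean in $L_1$. For $0\le s\le s_0$,
$$E|Q_{t+s}-Q_t|\le4\rho\{v(k,t)-v(k,t+s_0)\}^{1/2}.$$
The expression in braces has integral at most $\rho^2s_0$ over $t\ge0$. Also $\int E\,\mathrm{Tr}\,C_t^2\,dt\le\rho^2$ by (1). Hence, for every $k$,
$$\int_0^{T-s_0}e(k,t)\,dt\le C\zeta^{1/4}M .\tag{4}$$

**Step 4.** Write $v=v(k-1,t)$, $e=e(k-1,t)$ and $J=I(k,t)-I(k-1,t)$. We claim that for each $\zeta_1>0$ there is $C_1=C_1(\zeta_1,\rho,\delta)$ with
$$0\le\tfrac12\log(1+v/\lambda_k)-J\le(\zeta_1+C_1e)/\lambda_k .\tag{5}$$
The first inequality is the Gaussian maximum entropy bound. The middle expression is always at most $\rho^2/(2\lambda_k)$. It therefore suffices to bound it by $\zeta_1/\lambda_k$ when $e$ is small.

Applying (1) to the scalar $\langle G_k,\theta\rangle$ gives $J\ge v/(2\lambda_k)-C/\lambda_k^2$. This settles all large $\lambda_k$.

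For the remaining values, consider any sequence along which $e\to0$, $v\to v_0$ and $\lambda_k\to\lambda\in(0,\infty)$. Let $\mu$ be the law of $\langle G_k,\theta-m_t\rangle$ given $G_k$ and the earlier data. Its characteristic function satisfies
$$E|\hat\mu(y)-e^{-vy^2/2}|^2=Ee^{-y^2\|\theta-\theta'\|^2/2}-2e^{-vy^2/2}Ee^{-y^2Q_t/2}+e^{-vy^2}.$$
Since $E\langle\theta-m_t,\theta'-m_t\rangle^2=E\,\mathrm{Tr}\,C_t^2$, we have $\|\theta-\theta'\|^2\to2v_0$ in probability. The right side thus tends to zero, and $\mu$ converges weakly in probability to $\mathcal N(0,v_0)$. This is Sudakov's argument [22].

Lower semicontinuity of mutual information and Fatou's lemma give $\liminf J\ge\frac12\log(1+v_0/\lambda)$. Compactness proves (5).

**Step 5.** Put
$$N_\Gamma(x)=\sum_k\frac1{\lambda_k+x},\qquad\Psi_\Gamma(x)=\frac12\sum_k\Big\{\log\Big(1+\frac x{\lambda_k}\Big)-\frac x{\lambda_k+x}\Big\}.$$
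We exchange measurements for white noise along paths $t_n\le t_{n-1}\le\dots\le t_0$. Each path starts at $t_n=t+s$, and we average over $s\in[0,s_1]$, where $s_1=\zeta^{1/8}M$. This shift changes any information by at most $\rho^2s_1/2$. We shall use twice that
$$y\mapsto\log(1+y/\lambda)-y/(\lambda+z)\quad\text{is maximal at }y=z.\tag{6}$$

For an upper bound, fix $x\ge0$ and set $t_{k-1}=t_k+1/(\lambda_k+x)$. By (1), (5) and (6),
$$I(k,t_k)-I(k-1,t_{k-1})\le\frac12\Big\{\log\Big(1+\frac x{\lambda_k}\Big)-\frac x{\lambda_k+x}\Big\}+\frac{v(k-1,t_k)-v(k-1,t_{k-1})}{2\lambda_k}.$$
The last numerator has average at most $\rho^2/(\delta^2s_1)$. Summing over $k$ gives
$$I(n,t)\le I(0,t+N_\Gamma(x))+\Psi_\Gamma(x)+C\zeta^{1/8}M .\tag{7}$$

For a lower bound, set $v_k=v(k-1,t_k)$ and $t_{k-1}=t_k+1/(\lambda_k+v_k)$. By (1) and (5),
$$I(k,t_k)-I(k-1,t_{k-1})\ge\frac12\Big\{\log\Big(1+\frac{v_k}{\lambda_k}\Big)-\frac{v_k}{\lambda_k+v_k}\Big\}-\frac{\zeta_1+C_1e(k-1,t_k)}{\lambda_k}.$$
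Choose $x\in[0,\rho^2]$ with $N_\Gamma(x)=t_0-t_n$. By (6), the first terms on the right sum to at least $\Psi_\Gamma(x)$.

Since $v(k-1,\cdot)$ is nonincreasing, each map $s\mapsto t_k$ is increasing and does not contract distances. By (4), the average of $e(k-1,t_k)$ is thus at most $C\zeta^{1/8}$. Consequently
$$I(n,t)\ge\min_{0\le x\le\rho^2}\{I(0,t+N_\Gamma(x))+\Psi_\Gamma(x)\}-C\{\zeta_1+(1+C_1)\zeta^{1/8}\}M .\tag{8}$$

It remains to identify the minimum. By (2), we may replace $I(0,\cdot)$ by $D_\pi(\theta,\cdot)$ for any $\theta\in A$, at a cost of $C\zeta M$. We have
$$\Psi_\Gamma(x)=\tfrac12\int_0^x\{N_\Gamma(y)-N_\Gamma(x)\}\,dy,$$
and the same relation holds between $\Psi$ and $N$. Lemma 2(b) therefore gives, uniformly on $[0,4\rho^2]$,
$$N_\Gamma(x)=N(x+\delta^2)+o(M),\qquad\Psi_\Gamma(x)=\Psi(x+\delta^2)+O(\delta^{2\alpha}M)+o(M).$$
The constant in the $O$ term does not depend on $\rho$ or $\delta$.

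By (1), the function $D_\pi(\theta,t+N(x))+\Psi(x)$ is nondecreasing for $x\ge4\rho^2$. For $x\le\delta^2$, it is at least its value at $\delta^2$ minus $\Psi(\delta^2)$. Restricting its minimum to $[\delta^2,4\rho^2+\delta^2]$ thus costs $O(\delta^{2\alpha}M)$.

Average (7) and (8) over $\theta$, the classes and the labels. Let $n\to\infty$, then $\zeta\to0$, then $\zeta_1\to0$, and finally $\delta\to0$ and $\rho\to\infty$. This proves the proposition. ∎

## 5 Proofs of the main results

We continue to write $\epsilon=\epsilon_n$ and $M=M_n$, and begin with a bound on the minimizers. Partition $\mathcal U_0$ into at most $e^{CM}$ cells of radius $\epsilon$, and let $c(u)$ be the cell of $u_0$. Then
$$\Psi(x_\pi(u))\le V_{\pi,u}(\epsilon^2)\le\log(1/\pi(c(u)))+CM .$$
The logarithm exceeds $CM+y$ with $\pi$-probability at most $e^{-y}$. Hence there is $C_0$ such that, uniformly in $\pi$,
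$$\Phi_\pi(0)\le CM,\qquad\sum_{u:\,x_\pi(u)>C_0\epsilon^2}\pi(u)\{1+x_\pi(u)\}=o(\epsilon^2).\tag{9}$$
We call $u$ *typical* if $x_\pi(u)\le C_0\epsilon^2$.

Let $x(N)=(\kappa n/N)^{1/(1-\alpha)}$ be the inverse of $N(x)$. Put $\psi(N)=\Psi(x(N))$ and $N_u=N(x_\pi(u))$. Then
$$\psi(N)=(b-\tfrac12)(\kappa n)^{1/(1-\alpha)}N^{-\alpha/(1-\alpha)},\qquad\psi'(N)=-\tfrac12x(N).\tag{10}$$
The point $N_u$ minimizes $D_\pi(u,N)+\psi(N)$, and $N_u\ge cM/\epsilon^2$ for typical $u$.

The next lemma is proved in Section 5.1.

**Lemma 3.** *Assume A1, A2 and A4, and fix $A>0$.*

(a) *Fix $\vartheta,c_0>0$ and let $\epsilon\le r\le n^{-c_0}$. Suppose that $\tilde u\in\mathcal U_0$ and a finite list $\mathcal F\subset\mathcal U_0$ within distance $2r$ of $\tilde u$ have been computed from earlier data. Take $m=\lceil\vartheta r^{-p}\rceil$ further blocks of length $\ell=2\lceil r^{-1/b}\rceil$, and assume $\log|\mathcal F|\le m/C$. One can select $\hat\varphi\in\mathcal F$ so that, outside an event of probability $O(n^{-A})$, the inequality $\|\tilde u-u_0\|\le r$ implies*
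$$\|\hat\varphi-u_0\|^2\le\min_{\varphi\in\mathcal F}\|\varphi-u_0\|^2+r^2\big\{C\sqrt{\log|\mathcal F|/m}+o(1)\big\}.$$
*The constant $C$ does not depend on $\vartheta$.*

(b) *There is an estimator $\tilde u\in\mathcal U_0$, based on the first $n/2$ observations, such that $\|\tilde u-u_0\|\le C\epsilon$ outside an event of probability $O(n^{-A})$.*

*Both statements are uniform in $u\in\mathcal U$.*

**Proof of Theorem 1.** Lemma 3(b) gives $R_0(n)\le C\epsilon^2$. Proposition 1 and (9) bound $I(u;Z^n)$ by $CM$ for every prior. Fano's inequality on a $c\epsilon$-packing of $\mathcal U_0$, with $c$ small, gives $R_0(n)\ge c'\epsilon^2$. It remains to show that $R_0(n)=S_n+o(\epsilon^2)$.

For $0<\mu<1$, let $\pi^\mu$ be the image of $\pi$ under $u\mapsto u^\mu=u^*+\mu(u-u^*)$, with $u^*\in\mathcal U$ fixed. This is a prior by A3, and
$$D_{\pi^\mu}(u^\mu,N)=D_\pi(u,\mu^2N),\qquad\psi(N/\mu^2)=q\psi(N),\quad q=\mu^{2\alpha/(1-\alpha)}<1.\tag{11}$$
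Suppose $n_1<n$ and $\mu^{2\alpha}=n_1/n$. By (10) and (11), the minimizer $x$ for $\pi^\mu$ at sample size $n$ is $\mu^2$ times the minimizer for $\pi$ at sample size $n_1$. Thus
$$S_{n_1}\le(n/n_1)^{2b}S_n .\tag{12}$$

*Lower bound.* Fix $\mu$, and put $t=\zeta M/\epsilon^2$ and $t'=\mu^2t$. The contribution of $u$ to $\Phi_{\pi^\mu}(t)$ is
$$g_u(t')=\min_N\{D_\pi(u,t'+N)+q\psi(N)\}.$$
Let the minimum be attained at $N=\tilde N-t'$, possibly with $\tilde N=\infty$. Then
$$g_u(t')-g_u(0)\ge q\{\psi(\tilde N-t')-\psi(\tilde N)\}\ge\tfrac12qt'x(\tilde N).$$

We claim that $\tilde N\le N_u$ for typical $u$, if $\zeta$ is small enough in terms of $\mu$. Otherwise the two minimizing properties and (10) give
$$\begin{aligned}\psi(N_u)-\psi(\tilde N)&\le D_\pi(u,\tilde N)-D_\pi(u,N_u)\\&\le q\{\psi(N_u-t')-\psi(\tilde N-t')\}\le q(1+C\zeta)\{\psi(N_u)-\psi(\tilde N)\}.\end{aligned}$$
This is impossible when $q(1+C\zeta)<1$.

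By (1), the Bayes risk for $\pi^\mu$ is at least $(2/t)I(u;W_t\mid Z^n)$. Proposition 1 and (9) now give
$$R_0(n)\ge q\mu^2\sum_u\pi(u)x_\pi(u)-o(\epsilon^2).$$
Take the supremum over $\pi$, and let $\mu\to1$ after $n\to\infty$.

*Upper bound.* The model is dominated, and the closure of $\mathcal U_0$ is compact and convex. By the minimax theorem, $R_0(n)$ is the supremum of the Bayes risks over finitely supported priors. Fix such a prior. Let $n_1=\lceil(1-\vartheta)n\rceil$ with $\vartheta<1/2$, and let $t=\zeta M/\epsilon^2$.

Apply the notation of (10) at sample size $n_1$. For typical $u$, choose $N=N_u-t$ in the minimum defining $\Phi_\pi(t)$. The contribution of $u$ to $\Phi_\pi(t)-\Phi_\pi(0)$ is then at most
$$\psi(N_u-t)-\psi(N_u)\le\tfrac12t(1+C\zeta)x_\pi(u).$$
For other $u$ it is at most $2L^2t$, by (1). Let $\bar u=E(u_0\mid Z^{n_1},W_t)$. By (1), (9) and Proposition 1,
$$E\|\bar u-u_0\|^2\le(2/t)\,I(u;W_t\mid Z^{n_1})\le(1+C\zeta)S_{n_1}+o(\epsilon^2).\tag{13}$$

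We now replace the unobserved $W_t$ by the last $n-n_1$ observations. By (1) and Lemma 3(b),
$$J:=I(u;W_t\mid Z^{n_1})\le C\zeta M .$$
The strong functional representation lemma [16], in its conditional form, provides an auxiliary variable $\Xi$ independent of $(u,Z^{n_1})$. It realizes $W_t$ as a function of $(u,Z^{n_1},\Xi)$, with
$$H(W_t\mid Z^{n_1},\Xi)\le J+\log(1+J)+C .$$
We take $\Xi$ independent of the whole model.

Keep the values of $W_t$ whose conditional probability given $(Z^{n_1},\Xi)$ is at least $e^{-\sqrt\zeta M}$. By Markov's inequality, the true value is omitted with probability at most $C\sqrt\zeta$. List the corresponding values of $\bar u$, which belong to $\mathcal U_0$ by A3.

Add to the list the estimator $\tilde u$ of Lemma 3(b), with its error bound $r=C\epsilon$. Discard members farther than $2r$ from $\tilde u$; when the bound holds, they are worse than $\tilde u$. The remaining observations supply at least $c\vartheta M$ blocks for Lemma 3(a). For small $\zeta$, the selected estimator has risk under the prior at most
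$$E\|\bar u-u_0\|^2+C\epsilon^2(\zeta^{1/2}+\zeta^{1/4}\vartheta^{-1/2})+o(\epsilon^2).$$
It uses only $Z^n$ and independent randomization. Apply (12) and (13), and let $n\to\infty$, then $\zeta\to0$, then $\vartheta\to0$. ∎

**Proof of Corollary 1.** The function $R_W$ is nonincreasing. Shrinking the class shows that $NR_W(N)$ is nondecreasing, so $R_W$ is continuous. Since $Nx(N)$ decreases strictly from infinity to zero, the equation $R_W(N)=x(N)$ has a unique root $N^*$. From $R_W(N)\asymp N^{-2/(2+p)}$ (see [27]) we get $N^*\asymp M/\epsilon^2$.

Fix $\vartheta>0$ and let $N_0\le N^*/(1+\vartheta)$. Then
$$R_W(N_0)\le(1+\vartheta)^{-\alpha/(1-\alpha)}x(N_0).$$
For small $s>0$, put $N_1=(1+s^2)N_0$, $N_2=(1+s)N_0$ and $A=\{u:N_0\le N_u\le N_1\}$. For $u\in A$,
$$D_\pi(u,N_2)-D_\pi(u,N_0)\ge\psi(N_1)-\psi(N_2).$$
The $\pi_A$-average of $D_\pi(u,N)$ exceeds the mutual information under $\pi_A$ by an amount between $0$ and $\log(1/\pi(A))$. Hence (1) gives
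$$(N_2-N_1)x(N_2)\le(N_2-N_0)R_W(N_0)+2\log(1/\pi(A)).$$
If $s$ is small in terms of $\vartheta$, this forces $\pi(A)\le e^{-cM}$. A bounded number of such sets covers the typical $u$ with $N_u\le N^*/(1+\vartheta)$. Thus $S_n\le(1+o(1))x_n^*$.

For the ellipsoid, Pinsker's construction [18] gives a centered Gaussian product law with $O(M)$ nonzero variances $\tau_k^2$. It gives the ellipsoid probability tending to one, and its Bayes risk satisfies $v(N^*)\ge(1-\vartheta)x_n^*$. For this law, the divergence at a function with coefficients $\theta_k$ is
$$\frac12\sum_k\Big\{\log(1+N\tau_k^2)+\frac{N(\theta_k^2-\tau_k^2)}{1+N\tau_k^2}\Big\}.$$
By Chebyshev's inequality and monotonicity, it equals its mean $I(N)$ up to $o_P(M)$, uniformly for $N\le CN^*$. Conditioning on the ellipsoid changes it by $O_P(1)$, as in Step 1. A sufficiently fine discretization then gives a prior with the same property.

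The derivative of $I+\psi$ is $\{Nv(N)-Nx(N)\}/(2N)$, and $Nv(N)=\sum_k N\tau_k^2/(1+N\tau_k^2)$ is increasing. So the derivative is at least $c\vartheta M/N$ for $N\ge(1+C\vartheta)N^*$. Arbitrarily large $N/N^*$ cannot give the minimum, because $D_\pi(u,\cdot)$ is nondecreasing and $\psi(CN^*)/M$ is small for large $C$. Therefore $N_u\le(1+C'\vartheta)N^*$ with prior probability tending to one. Letting $\vartheta\to0$ gives $S_n\sim x_n^*$. Solving $x=P_*N(x)^{-\nu}$ finishes the proof. ∎

**Proof of Theorem 2.** By the chain rule, $P(n)$ is the minimax redundancy of the laws of $Z^n$. This equals the supremum of $I(u;Z^n)$ over finitely supported priors [12]. Proposition 1 and (9) give
$$P(n)=\sup_\pi\Phi_\pi(0)+o(M)\le CM .$$

For a lower bound, let $\pi$ be uniform on $K$ functions whose centered versions are $\epsilon$-separated, with $cM\le\log K\le\kappa M/8$. Jensen's inequality, applied to the square root of the mixture likelihood ratio, gives
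$$D_\pi(u,N(\epsilon^2))\ge-2\log\{K^{-1/2}(1+Ke^{-\kappa M/8})\}\ge\log K-\log4 .$$
Thus $\min_xV_{\pi,u}(x)\ge\min\{\Psi(\epsilon^2),\log(K/4)\}\ge c'M$. This proves the first assertion.

The conditional variance $\sigma_i^2$ of $Y_i$ is bounded above. It is also at least $\exp\{(2\pi)^{-1}\int\log f\}>0$. A prediction $\hat m_i$ of the conditional mean $m_i$ defines the density $\mathcal N(\hat m_i,\sigma_i^2)$, whose divergence is at most $C(m_i-\hat m_i)^2$. The average squared error is therefore at least $cP(n)/n$ in the worst case.

For the clipped loss, mix this density with $\mathcal N(0,1)$, giving the latter weight $1/n$. The divergence is then at most
$$C\min\{(m_i-\hat m_i)^2+n^{-1},\ \log n+m_i^2\}.$$
The variables $m_i$ have uniformly sub-Gaussian tails. So the expected divergence is at most $C\log n$ times the clipped risk, plus $O(1/n)$. The last assertion follows. ∎

### 5.1 Proofs of the technical lemmas

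**Proof of Lemma 1.** (i) Layers with $t>4L$ vanish. For the others, let $\|w\|\le r$ and choose $\tilde w$ from an $L_q(h)$ net of radius $r^{1+\gamma}(t/r)^{1-2/q}$. Pointwise,
$$|\chi_t(w)-\chi_t(\tilde w)|\le|w-\tilde w|\big(\mathbf 1\{|w|>t/2\}+\mathbf 1\{|w-\tilde w|>t/2\}\big).$$
Hölder's and Markov's inequalities bound the $L_2(h)$ norm of the right side by $Cr^{1+\gamma}$. The logarithm of the size of this cover is at most
$$Cr^{-p(1+\gamma)}(r/t)^{p(1-2/q)} .\tag{14}$$
If $2-p+2p/q<1/b$ and $\gamma$ is small, this satisfies A4 for $r\le t\le4L$.

(ii) Take $k\asymp r^{-(1+\gamma)/\sigma}$, and approximate $w$ within $Cr^{1+\gamma}$ by a piecewise polynomial $\tilde w$. Since $\chi_t$ is 1-Lipschitz, it suffices to cover the functions $\chi_t(\tilde w)$.

By equivalence of norms on polynomials, each cube where $\chi_t(\tilde w)$ does not vanish contributes at least $ct^2/k$ to $\|\tilde w\|^2$. There are thus at most $Ckr^2/t^2$ such cubes. Each cube and its polynomial can be specified to accuracy $r^{1+\gamma}$ with $O(\log(1/r))$ bits. This gives A4 for small $\gamma$. ∎

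**Proof of Lemma 2.** The $i$th diagonal entry equals
$$\sup_{y\in\mathbb R^n}\{2y_i-y'(\Omega_n+xI)y\}.\tag{15}$$
By Parseval's identity, this is at most $(2\pi)^{-1}\int(f+x)^{-1}$. The substitutions $\omega=\omega_j+x^\alpha z$ show that this bound is asymptotic to $\kappa x^{\alpha-1}$ as $x\to0$. This proves (a) and the upper bound in (b).

For the lower bound, let
$$g(\omega)=x^{-1}\sum_jg_j\big((\omega-\omega_j)/x^\alpha\big),$$
with smooth, compactly supported $g_j$ chosen so that $g$ is even. In (15), use the Fourier coefficients of $g$, centered at $i$. At distance $k$ they are $O(x^{\alpha-1}(1+x^\alpha k)^{-A})$ for every $A$.

Since $nx^\alpha\asymp M$ is a positive power of $n$, truncation to $\{1,\dots,n\}$ costs $o(1)$ when $i$ is at least $n/\log n$ from both ends. Each such entry is therefore at least
$$(2\pi)^{-1}\int\{2g-g^2(f+x)\}-o(1).$$
Letting $g_j(z)$ approach $(1+c_j|z|^{2b})^{-1}$ proves (b).

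For (c), take a nonzero smooth function $\phi$ with compact support in $(0,1)$. Put $w_i=\phi(2i/\ell)\cos(\omega_1i)$ for $i\le\ell/2$, and let $a$ be the normalized vector $(w,-w)$. Its sum is zero and its entries are $O(\ell^{-1/2})$.

A combination $\sum_jd_je_j$ has coefficients $\mathrm{Re}(e^{i\omega_1k}y_k)$, where $y$ is a sum of disjoint smooth bumps. For $s=\lceil b\rceil$ and the difference operator $\nabla$,
$$|y|^2\le C|d|^2,\qquad|\nabla^sy|^2\le C\ell^{-2s}|d|^2 .$$
Moreover $f(\omega)\le C\ell^{-2b}(1+\ell^{2s}|e^{i\omega}-e^{i\omega_1}|^{2s})$. Parseval's identity bounds the variance of the combination by $C\ell^{-2b}|d|^2$. ∎

**Proof of Lemma 3.** (a) By Lemma 2(c) and a chi-square tail bound, $\sum_{j\le m}e_j^2\le Cmr^2$ outside an event of probability $e^{-m}$. Condition on such a realization of the entire error sequence and on the earlier data. The new design points are still i.i.d.

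Put $d=u_0-\tilde u$, and assume $\|d\|\le r$. For a bounded function $g$, compute in each block
$$\Big(\sum_ia_ig(X_i)\Big)\Big(\sum_ia_i\{Y_i-\tilde u(X_i)\}\Big).$$
Constants cancel because $\sum a_i=0$. These statistics are independent, with mean $\langle g,d\rangle$. Expanding the square shows that the variance in block $j$ is at most
$$C\{\|g\|^2(e_j^2+r^2)+\|g\|_\infty^2r^2/\ell\}.$$

Form $K\le m$ groups of $\lfloor m/K\rfloor$ blocks, and take the median of the group means. In at least seven eighths of the groups, the average of $e_j^2$ is at most $C'r^2$. Chebyshev's and Hoeffding's inequalities show that the median has error at most
$$Cr\sqrt{K/m}\,\big(\|g\|+\|g\|_\infty/\sqrt\ell\big)\tag{16}$$
with probability at least $1-e^{-K/8}$. We can thus treat all $g$ in a finite set $\mathcal G$ simultaneously with $K\asymp\log|\mathcal G|+\log n$.

For $w=\varphi-\varphi'$ with $\varphi,\varphi'\in\mathcal F$, we have $\|w\|\le4r$. Put $t_0=r^{1-1/(4b)}$. Write $w$ as its truncation to $[-t_0,t_0]$ plus the $O(\log n)$ layers $\chi_t(w)$ with $t=t_0,2t_0,4t_0,\dots$.

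There are at most $|\mathcal F|^2$ truncations, and $t_0/\sqrt\ell\le r$. By (16), their inner products with $d$ are estimated within $r^2\{C\sqrt{\log|\mathcal F|/m}+o(1)\}$.

For each layer, use the smaller of the covers given by A4 and by (14) with $q=4$. After decreasing $\gamma$ if necessary, this cover has radius $Cr^{1+\gamma}$ and
$$\log|\mathcal G|\le Cr^{\gamma-p}\min\{1,\ r^{-1/b}r^2/t^2\}.$$
Its centers can be taken in the family being covered. If one ball suffices, use the center zero, for which nothing needs to be estimated. Otherwise $K\le C\log n\,\log|\mathcal G|$, and (16) is at most $Cr^2(r^\gamma\log n/\vartheta)^{1/2}$. Replacing a layer by its center costs $Cr^{2+\gamma}$. All layers together thus contribute $o(r^2)$.

This estimates, for all pairs, the differences
$$\|\varphi-u_0\|^2-\|\varphi'-u_0\|^2=\|\varphi-\tilde u\|^2-\|\varphi'-\tilde u\|^2-2\langle w,d\rangle .$$
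Choose $\hat\varphi$ to minimize the maximum over $\varphi'$ of the estimated difference. This proves (a).

(b) Begin with any $\tilde u\in\mathcal U_0$ and with $m\asymp\ell\asymp n^{1/4}$. Apply (16), with $r$ a constant and without layers, to the differences of an $(n^{-c_0}/2)$-net. For small $c_0$, the same selection rule gives error at most $n^{-c_0}$.

Given an estimator with error at most $r$, apply (a) to the points of an $(r/4)$-net lying within $2r$ of it. If $\vartheta$ is a large constant, the error is reduced to $r/2$. This step uses $O(r^{-p-1/b})$ new observations.

Repeat until $r\le C\epsilon$. The sample sizes are bounded by a geometric series, whose sum is less than $n/2$ for large $C$. There are $O(\log n)$ steps, so using (a) with $A+1$ gives the stated probability. ∎
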